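\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathsf D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\title{The Minimax Rate for the Drift of a Sampled Mean-Reverting Fractional Poisson Ornstein--Uhlenbeck Process Depends on the Jump Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ornstein--Uhlenbeck process with unknown drift $\theta$, in a compact negative interval, is driven by a fractional Poisson process with known Hurst index $H\in(1/2,1)$ and known intensity $\lambda$. It is observed $n$ times at a fixed step $\Delta$. We construct, for every $\beta<2/(\lambda\Delta)$, an estimator with error $O(n^{-\beta})$. The usual rate $n^{-1/2}$ is therefore beaten when $\lambda\Delta<4$. We then prove that, once $\lambda\Delta$ exceeds a finite constant independent of $n$, the minimax rate is exactly $n^{-1/2}$. The lower bound rests on a Remez-type inequality for fractional splines.
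\end{abstract}

\section{Introduction}

The fractional Poisson process $N^H$ of \cite{WWZ} is the integral of the kernel of fractional Brownian motion against a compensated Poisson process. Araya, Bahamonde, Roa and Torres \cite{ABRT} posed the problem of estimating $\theta$ from discrete observations of
\begin{equation}\label{model}
dX_t=\theta X_t\,dt+dN^H_t,\qquad X_0=0 .
\end{equation}
Because the law of the sample is not known, they replaced $N^H$ by a random walk and studied conditional consistency in the resulting model. They examined rates by simulation, with the normalizations familiar from the Gaussian case. This leaves open how accurately $\theta$ can be estimated in \eqref{model} itself. Earlier work suggests two incompatible answers.

\begin{itemize}
\item \emph{Likelihood and least squares.} For fractional Brownian noise and $\theta<0$, the maximum likelihood estimator converges at the square-root rate \cite{KL}, and so does the least squares estimator when $H<3/4$ \cite{HN}. Sample covariances of L\'evy-driven moving averages have the same rate under summability conditions \cite{CL}. For filtered Poisson processes there is a Girsanov theorem \cite{DS}, but it changes the intensity of the jumps and gives no likelihood for \eqref{model}.

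\item \emph{Extreme value estimators.} In Markov autoregressions with positive innovations, the steps with very little noise can give much faster rates \cite{DM,BDY}. With ordinary Poisson noise, the ratio of two successive increments equals $e^{\theta\Delta}$ whenever neither step contains a jump, however large the intensity is.
\end{itemize}

We show that, for $\theta<0$ and a fixed step $\Delta$, both kinds of behaviour occur in \eqref{model}. Which one occurs depends on $\rho=\lambda\Delta$, the mean number of jumps per step. The minimax rate is polynomially faster than $n^{-1/2}$ for $\rho<4$, and it is exactly $n^{-1/2}$ for all sufficiently large fixed $\rho$. The covariance of $X$ does not depend on $\lambda$, so this change cannot be seen at second order. The fast regime includes $1<\rho<4$, where unknown jump times outnumber observations. We do not locate the boundary between the two regimes.

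There are three obstacles.
\begin{itemize}
\item A step without jumps still carries noise from all earlier jumps. We recognize jump-free stretches from the data, and remove that noise to accuracy about $e^{-2L}$ after a stretch of $L$ steps.
\item There is no explicit likelihood from which to derive a lower bound. We instead imitate a change of $\theta$ by moving the jump times, and integrate by parts as in Carlen and Pardoux \cite{CP}.
\item This requires solving $n$ linear equations with a random long-range matrix. At every fixed intensity the jumps leave holes of length of order $\log n$. Such holes are known to destroy uniform sampling inequalities \cite{BG}. We show that each equation can nevertheless be solved approximately at cost $e^{CR}$, using the preceding $R$ steps, except with probability $e^{-\rho R/100}$. It is essential that $C$ depends on neither $R$ nor $\rho$.
\end{itemize}
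The last estimate comes from a Remez-type inequality (Lemma \ref{remez}) for functions that are variable-coefficient versions of the fractional splines of \cite{UB}. We pass from it to random points by the small-ball method, as in \cite{KM}.

Section 2 defines the estimators and states the results. Section 3 contains the proofs, and Section 4 lists what remains open.

\section{Preliminaries and main results}

\subsection{Fractional Poisson process}

Fix $H\in(1/2,1)$ and put $d=H-1/2$. For a Poisson process $N$ of intensity $\lambda>0$, with jump times $\tau_i$, let
\[
N^H_t=\frac1{\Gamma(d)\sqrt\lambda}\int_0^t s^{-d}\Big(\int_s^t u^d(u-s)^{d-1}du\Big)\big(N(ds)-\lambda\,ds\big).
\]
We observe $\mathbf X=(X_\Delta,\dots,X_{n\Delta})$, with law $P^n_\theta$. The constants $H,\lambda,\Delta$ are known, and $\theta\in\Theta=[\theta_-,\theta_+]$ with $\theta_-<\theta_+<0$. The minimax risk is
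\[
\mathcal R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta(\hat\theta-\theta)^2 .
\]
Rescaling time replaces $(\Delta,\theta,\lambda)$ by $(1,\theta\Delta,\rho)$. Outside the statements of the theorems we therefore take $\Delta=1$. After multiplying $X$ by a known constant,
\begin{equation}\label{rep}
X_t=\sum_{\tau_i<t}g(t,\tau_i)-\rho\int_0^tg(t,s)\,ds,\qquad
g(t,s)=s^{-d}\int_s^te^{\theta(t-u)}u^d(u-s)^{d-1}du .
\end{equation}
We set $g(t,s)=0$ for $s\ge t$, and write $g_\theta$ when the parameter matters. The interval $(j-1,j]$ is called \emph{cell} $j$.

A change of variables gives
\begin{equation}\label{G}
g(t,s)=(t-s)^dG(t,s),\qquad G(t,s)=\int_0^1e^{\theta(t-s)(1-v)}\Big(1-v+\frac{vt}s\Big)^dv^{d-1}dv .
\end{equation}
If one variable is positive, $G$ is holomorphic in the other on the right half-plane. Taking absolute values in \eqref{G}, we get there
\begin{equation}\label{K1}
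|g|+|\partial_\theta g|\le C(1+|t/s|)^d(1+|t-s|)^{d-1}\qquad\text{if }|\arg(t-s)|\le\pi/3 .
\end{equation}
All kernel bounds are uniform for $\theta$ in a compact neighbourhood of $\Theta$ in $(-\infty,0)$. We also put $g_\infty(u)=1_{u>0}\int_0^ue^{\theta(u-v)}v^{d-1}dv$, the limit of $g(t,t-u)$ as $t\to\infty$.

\subsection{Parameter estimation in the Ornstein--Uhlenbeck process}

\subsubsection{Moment estimator}
Let $U_n$ be the average of $(X_{k+1}-X_k)^2$ over $n/2\le k<n$. Define $\sigma(\theta)>0$ by
\begin{equation}\label{sigma}
\sigma(\theta)^2=\rho\int_\R\big(g_\infty(u+1)-g_\infty(u)\big)^2du
=\frac{\rho\,\Gamma(d)^2}{2\pi}\int_\R\frac{|e^{i\omega}-1|^2|\omega|^{-2d}}{\omega^2+\theta^2}\,d\omega .
\end{equation}
The second form shows that $\sigma'>0$ on $\Theta$. Let $\hat\theta_M$ minimize $|\sigma(\vartheta)-\sqrt{U_n}|$ over $\vartheta\in\Theta$.

\subsubsection{Gap estimator}
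Fix $0<\beta<2/\rho$, and choose $\epsilon\in(0,1)$ with $(2-\epsilon)(1-\epsilon)^2>\beta\rho$. For large $n$ put
\[
L=\Big\lfloor\frac{(1-\epsilon)\log n}\rho\Big\rfloor,\quad \ell_1=\lceil L^{2/3}\rceil,\quad\ell_2=\lceil L^{1/3}\rceil,\quad J=\lfloor(1-\epsilon)L\rfloor,\quad r=\lceil\beta\rceil+2 .
\]
Let $\T$ be the backward shift, let $\D=1-\T$, and let $x_0$ be the constant of Lemma \ref{curve}. A time $j$ is \emph{calm} if $|\D^{\ell}X_j|\le2^{-\ell}$ for both $\ell=\ell_1$ and $\ell=\ell_2$. An integer $k\in[n/2,n-2]$ is \emph{selected} if
\[
k-L+1,\dots,k\ \text{ are calm}\qquad\text{and}\qquad x_0\le\D^{\ell_2}X_{k+1}\le2x_0 .
\]

A single jump shortly before $k+1$ contributes to $(X_{k+1},X_{k+2})$ a point of a curve. We write this curve as the graph of a function $\Upsilon_{k,\vartheta}$ on $[0,3x_0]$:
\[
\Upsilon_{k,\vartheta}\big(g_\vartheta(k+1,s)\big)=g_\vartheta(k+2,s).
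\]
For a polynomial $p(\T)=1+p_1\T+\cdots$ set
\[
\hat\xi_{k,1}=p(\T)X_{k+1},\qquad\hat\xi_{k,2}=p(\T)X_{k+2}-p_1\hat\xi_{k,1}.
\]
Let $\theta[p]$ be the largest $\vartheta\in\Theta$ such that $\Upsilon_{k,\vartheta}(\hat\xi_{k,1})\le\hat\xi_{k,2}$ for all selected $k$. The argument of $\Upsilon$ is projected on $[0,3x_0]$, and $\theta[p]=\theta_-$ if no $\vartheta$ qualifies. Finally, let
\[
\alpha_l=l\prod_{1\le j\le J,\ j\ne l}\frac{\sqrt l+\sqrt j}{\sqrt l-\sqrt j},\qquad b(\T)=\sum_{l=1}^J\frac{\alpha_l}{\alpha_J}\T^{J-l}.
\]
The estimator is computed in two passes:
\begin{equation}\label{gap}
\tilde\theta=\theta\big[\D^{\lfloor L/7\rfloor}\big],\qquad
\hat\theta_G=\theta\big[\,b(\T)\,\D^r\,(1-e^{\tilde\theta}\T)^{120}\big].
\end{equation}

\subsection{Main results}

In both theorems $H\in(1/2,1)$, $\Delta>0$ and the compact interval $\Theta\subset(-\infty,0)$ are fixed, and $\rho=\lambda\Delta$ does not vary with $n$.

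\begin{thm}\label{fast}
For every $\rho>0$ and $0<\beta<2/\rho$, the gap estimator satisfies
\[
\sup_{\theta\in\Theta}\E_\theta(\hat\theta_G-\theta)^2=O(n^{-2\beta}).
\]
Hence $\mathcal R_n\le n^{-4/\rho+o(1)}$, and $n\mathcal R_n\to0$ if $\rho<4$.
\end{thm}

\begin{thm}\label{regular}
There is a finite $\rho_0$, depending only on $H$ and $\Delta\Theta$, such that for every $\rho\ge\rho_0$ there are $c,C>0$ for which the following holds for all $n\ge2$.
\begin{itemize}
\item[(i)] There are measures $Q^n_\theta\le P^n_\theta$, $\theta\in\Theta$, with Lebesgue densities and mass at least $1-e^{-\rho/200}$, whose Fisher information is at most $Cn$ in the sense that
\begin{equation}\label{fisher}
\Big|\frac d{d\theta}\int\varphi\,dQ^n_\theta\Big|^2\le Cn\int\varphi^2\,dQ^n_\theta\qquad\text{for all }\varphi\in C^1_b(\R^n).
\end{equation}
\item[(ii)] For $\theta,\theta'\in\Theta$, $\ \sup_A|P^n_\theta(A)-P^n_{\theta'}(A)|\le C\sqrt n\,|\theta-\theta'|+e^{-\rho/200}$.
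\item[(iii)] $c/n\le\mathcal R_n\le C/n$. The moment estimator attains the upper bound.
\end{itemize}
\end{thm}

\begin{rem}
Some mass must be discarded in (i). With probability $e^{-\rho}$ there is no jump before the first observation, so the law of $X_\Delta$ has an atom.
\end{rem}

\section{Proofs: preliminary lemmas}

The first four lemmas concern the gap estimator. In them $n$ is large, and constants are independent of $n$ and of $\theta\in\Theta$. Put
\[
\xi_{k,i}=\sum_{\tau>k}g(k+i,\tau),\qquad i=1,2,
\]
where $\tau$ runs over the jump times.

\begin{lem}\label{curve}
Let $g_0=e^{2\theta_-}$. There is $x_0\in(0,g_0/3]$ such that, for all $k\ge1$ and $\vartheta\in\Theta$, the function $\Upsilon_{k,\vartheta}$ is well defined on $[0,3x_0]$, with $\partial_\vartheta\Upsilon\ge c>0$ and $|\partial_x\Upsilon|\le C$. If $0<\xi_{k,1}\le3x_0$, then $\xi_{k,2}\ge\Upsilon_{k,\theta}(\xi_{k,1})$, with equality if cell $k+1$ has one jump and cell $k+2$ has none.
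\end{lem}

\begin{proof}
Let $\phi_i(u)=g_\vartheta(k+i,k+1-u)$ for $0\le u\le1$. By \eqref{G}, uniformly in $k$ and $\vartheta$,
\[
\phi_1\ge g_0u^d,\quad\phi_1'=u^{d-1}(1+O(u)),\quad|\partial_\vartheta\phi_1|\le Cu^d,\quad\phi_2\ge g_0,\quad|\phi_2'|\le C,\quad\partial_\vartheta\phi_2\ge2c .
\]
Choose $u_0<1$ so small that on $(0,u_0]$ we have $\phi_1'\ge u^{d-1}/2$, $\sup\phi_2\le2\inf\phi_2$ and $\partial_\vartheta\phi_2-\phi_2'\,\partial_\vartheta\phi_1/\phi_1'\ge c$. Put $3x_0=g_0u_0^d$. Then $\phi_1(u)\le3x_0$ forces $u\le u_0$, and $\Upsilon=\phi_2\circ\phi_1^{-1}$ has the stated properties.

If $0<\xi_{k,1}\le3x_0$, then cell $k+1$ is occupied and all its jumps have $u\le u_0$. A single jump contributes exactly $\Upsilon_{k,\theta}(\xi_{k,1})$ to $\xi_{k,2}$. Two or more contribute at least $2\inf\phi_2\ge\sup\phi_2$. Jumps in cell $k+2$ add a nonnegative amount.
\end{proof}

The next proof uses a rational function of the type introduced by Newman \cite{New}.

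\begin{lem}\label{filter}
The absolute values of the coefficients of $b$ sum to at most $e^{4J}$, and the coefficient of $\T$ has modulus $e^{o(J)}$. There is $K=K(\epsilon)>1$ such that, for large $J$ and every $Z$ holomorphic near $\mathcal U=\{|z|\le KJ,\ |\arg z|\le\pi-1/K\}$,
\[
|b(\T)Z(J)|\le e^{-(2-\epsilon)J}\sup_{\mathcal U}|Z| .
\]
\end{lem}

\begin{proof}
Each factor in $\alpha_l$ has modulus between $1$ and $4J/|l-j|$. Hence $\alpha_J\ge1$ and $\sum_l|\alpha_l|\le J(8J)^{J-1}/(J-1)!\le e^{4J}$. By Riemann sums, both $J^{-1}\log\alpha_J$ and $J^{-1}\log|\alpha_{J-1}|$ tend to
\[
\int_0^1\log\frac{1+\sqrt u}{1-\sqrt u}\,du=\sum_{j\ge0}\frac4{(2j+1)(2j+3)}=2 .
\]
The function $\Pi(z)=\prod_{j\le J}(\sqrt z+\sqrt j)/(\sqrt z-\sqrt j)$ has residue $4\alpha_l$ at $l$. Therefore
\[
b(\T)Z(J)=\frac1{8\pi i\,\alpha_J}\oint_{\partial\mathcal U}Z(z)\Pi(z)\,dz .
\]
On the two rays each factor of $\Pi$ has squared modulus at most $(1+\sin\frac1{2K})/(1-\sin\frac1{2K})$. On the arc its modulus is at most $(\sqrt K+1)/(\sqrt K-1)$. For large $K$ we thus have $|\Pi|\le e^{\epsilon J/2}$ on $\partial\mathcal U$, a curve of length $O(J)$.
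\end{proof}

Let $\Omega_n$ be the event that there is no jump before time $n^{-2\beta}$ and that each of the first $n$ cells has at most $\log n$ jumps. Then $\PP(\Omega_n^c)=O(n^{-2\beta})$. For $t>a$ define
\[
P_a(t)=\sum_{\tau\le a}g(t,\tau)-\rho\int_0^tg(t,s)\,ds .
\]
Thus $X_t=P_a(t)$ until the first jump after $a$.

\begin{lem}\label{past}
On $\Omega_n$, for every $a\in[n/3,n]$:
\begin{itemize}
\item[(a)] $|P_a^{(r)}(z)|\le C\log n$ if $|\arg(z-a)|\le\pi/4$ and $1\le|z-a|\le n/8$;
\item[(b)] $|\D^\ell P_a(t)|\le2^{-\ell}$ if $L^{1/3}\le\ell\le L$ and $6\ell\le t-a\le7L$;
\item[(c)] $\D^r(1-e^\theta\T)P_a$ extends holomorphically, with bound $C\log n$, to the points $z$ with $|z-a|<n/8$ whose distance from $(-\infty,a]$ exceeds $r+2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By \eqref{K1} and Cauchy's estimate, a jump $\tau\le a$ contributes at most
\begin{equation}\label{onejump}
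C(n/\tau)^d|z-\tau|^{d-1-r}.
\end{equation}
The jumps after $n/8$ give $O(\log n)$ in total. The others give $O(n^{1+\beta-r}\log n)=O(1)$. With $\mathrm B$ the beta function, the compensator is $\rho\,\mathrm B(d,1-d)\int_0^te^{\theta(t-u)}u^ddu$. It is $O(|t|^d)$ for $|\arg t|\le\pi/3$, so its $r$-th derivative at $z$ is bounded.

(b) Apply Cauchy's estimate to $P_a^{(r)}$ on discs of radius $3\ell$ centred in $[t-\ell,t]$. They lie in the region of (a), so
\[
|\D^\ell P_a(t)|\le\sup_{[t-\ell,t]}|P_a^{(\ell)}|\le C\,3^{r-\ell}\log n\le2^{-\ell}.
\]

(c) We have $P_a'=\theta P_a+Y$, where
\[
Y(z)=\sum_{\tau\le a}(z/\tau)^d(z-\tau)^{d-1}-\rho\,\mathrm B(d,1-d)z^d
\]
is holomorphic off $(-\infty,a]$. The function in (c) equals $\int_0^1e^{\theta u}\D^rY(z-u)\,du$. For $|z-a|\le n/7$, the $r$-th derivative of each term of the sum obeys \eqref{onejump}. So $|Y^{(r)}|\le C\log n$ at those such points that are at distance at least $1$ from the half-line.
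\end{proof}

\begin{lem}\label{detect}
Let $m=\lceil L^{1/2}\rceil$ and $L_1=L-6m\ell_2=L-o(L)$. With probability $1-O(n^{-2\beta})$, the event $\Omega_n$ occurs and
\begin{itemize}
\item[(a)] for every selected $k$ there is no jump in $(k-L_1,k]$;
\item[(b)] some selected $k$ has exactly one jump in cell $k+1$ and none in cell $k+2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $j\ge n/3$ and $\phi(u)=g(j,j-u)$. By \eqref{G}, $u^{-d}(\phi-g_\infty)\to0$ in $C^2[0,1]$ as $j\to\infty$. Since $g_\infty''-\theta g_\infty'=(d-1)u^{d-2}$, we get $(e^{-\theta u}\phi')'\le-1/4$ on $(0,1)$. Thus, for $0<\eta<1$, we have $|\phi'|\ge\sqrt\eta$ outside an interval of length $C\sqrt\eta$. It follows that $\{u:|\phi(u)-x|\le\eta\}$ has measure at most $C\sqrt\eta$, uniformly in $x$.

Suppose cell $j$ is occupied. Condition on the earlier cells, on the number of jumps in cell $j$, and on all but one of them. Then $\D^{\ell_1}X_j$ is a constant plus $\phi$ of a uniform variable. So, given the earlier cells, the probability that $j$ is both occupied and calm is at most $C2^{-\ell_1/2}$. The probability that some $L$ consecutive cells in $[n/3,n]$ include $m$ such cells is therefore at most
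\[
n(CL2^{-\ell_1/2})^m\le e^{-cL^{7/6}}.
\]
Exclude this event and work on $\Omega_n$.

Let $k$ be selected. Among the first $6m\ell_2$ cells of $(k-L,k]$ there is a run of $6\ell_2$ empty cells. Suppose that the first occupied cell $j$ after this run has $j\le k$. Calmness of $j$ and Lemma \ref{past}(b), with $a=j-1-6\ell_2$, give $\xi_{j-1,1}\le2^{1-\ell_2}$. The same lemma then gives
\[
\D^{\ell_2}X_{j+1}\ge\xi_{j-1,2}-\ell_2\,\xi_{j-1,1}-2^{-\ell_2}\ge g_0-o(1)>2x_0 .
\]
This contradicts the calmness of $j+1$ if $j<k$, and the selection of $k$ if $j=k$.

(b) Consider the following event. The interval $(k-L-6\ell_1,k]$ and cell $k+2$ are empty, and cell $k+1$ has one jump $\tau$, with $g(k+1,\tau)\in[5x_0/4,7x_0/4]$. On $\Omega_n$ it implies that $k$ is selected, by Lemma \ref{past}(b). Its probability is at least $ce^{-\rho(L+6\ell_1)}=n^{-1+\epsilon-o(1)}$. At least $n/(5L)$ values of $k\in[n/2,n-2]$ give independent events. All of them fail with probability at most $\exp(-n^{\epsilon-o(1)})$.
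\end{proof}

We turn to the lower bound. \emph{In the next three lemmas, constants depend only on $H$ and $\Theta$, and not on $\rho,n,k,R$.} For $1\le k,l\le n$ put
\[
\gamma_l(s)=\partial_sg(l,s),\qquad w_{lk}=\max(1,l/k)^{1+d}(1+|l-k|)^{d-2}.
\]
Thus $\partial X_l/\partial\tau_i=\gamma_l(\tau_i)$. Splitting at $k=l/2$ gives $\sum_kw_{lk}\le C(1+l^{2d-1})$. We can therefore fix $\kappa>0$ with
\begin{equation}\label{rows}
\kappa\sum_kw_{lk}\le\tfrac14\qquad\text{for all }l\text{ and }n .
\end{equation}

Let $R_k=\max(1,\lfloor k/20\rfloor)$. From now on $R$ is an integer with $1\le R\le R_k$. Let $\mathbb D$ be the closed disc centred at $k$, of radius $7R$ if $k\ge20$ and of radius $0.9$ if $k<20$. Call $l$ \emph{near} if $k-R<l\le k+20R$, and \emph{far} if $l>k+20R$. For the remaining $l$, $\gamma_l$ vanishes on $(k-R,k)$. Put $I_j=[j-\frac34,j-\frac14]$, $S=\bigcup_jI_j$ and $S'=\{s:\operatorname{dist}(s,\mathbb Z)\ge\frac18\}$.

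\begin{lem}\label{kernel}
If $l$ is far, $\gamma_l$ is holomorphic on $\mathbb D$ and bounded there by $Cw_{lk}$. If $l$ is near, then $\gamma_l(s)=(l-s)^{d-1}a_l(s)$ for $s<l$, where $a_l$ is holomorphic on the right half-plane and real on the real axis. Moreover $a_l(l)=-1$, and $|a_l(z)|+|a_l'(z)|\le Ce^{B|z-l|}$ on $\mathbb D$ for a constant $B$. For all $l$,
\begin{equation}\label{K4}
|\gamma_l|+|\gamma_l'|+|\partial_\theta\gamma_l|\le e^{CR}w_{lk}\qquad\text{on }S'\cap(k-R,k).
\end{equation}
\end{lem}

\begin{proof}
For far $l$, use \eqref{K1} and Cauchy's estimate on discs of radius $c\min(k,l-k)$ centred in $\mathbb D$. This bounds all three terms of \eqref{K4} by $C(l/k)^d(l-k)^{d-1}/\min(k,l-k)\le Cw_{lk}$.

For near $l$, we have $a_l(z)=-d\,G(l,z)+(l-z)\partial_zG(l,z)$, and $l/|z|$ is bounded on the $0.05$-neighbourhood of $\mathbb D$. So \eqref{G} gives the exponential bound for $a_l$, $a_l'$ and $\partial_\theta a_l$. Since $w_{lk}\ge(21R)^{-2}$, \eqref{K4} follows.
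\end{proof}

For $c\in\R^n$ write $f_c=\sum_lc_l\gamma_l$, and let
\[
\mathcal C_k=\Big\{c\in\R^n:\ c_k=1,\ \ \kappa\sum_l|c_l|w_{lk}\le1\Big\}.
\]
The function $f_c$ may be singular at every integer, so smallness does not pass from cell to cell by analytic continuation alone. Still, $f_c$ obeys a lower bound of the same form as Remez's bound for polynomials of degree $R$.

\begin{lem}[Remez-type inequality]\label{remez}
There is $C_0$ such that, for every $c\in\mathcal C_k$, we have $|f_c|>e^{-C_0R}$ on a subset of $S\cap(k-R,k)$ of measure at least $R/8$.
\end{lem}

\begin{proof}
Write $f=f_c$, and put $c_l=0$ for $l>n$. By Lemma \ref{kernel}, on $\mathbb D\cap(k-R,k)$,
\begin{equation}\label{split}
f=h+\sum_{l\text{ near}}c_l\gamma_l,\qquad|c_l|\le CR^2,
\end{equation}
where $h$ is holomorphic on $\mathbb D$, real on the real axis, and bounded by $C$.

\emph{Step 1: reduction to cells.} For $k-R<j\le k$, the restriction of $f$ to $I_j$ extends holomorphically to the concentric disc of radius $0.3$, with bound $e^{CR}$. A closed set $I'\subset I_j$ of measure at least $1/4$ has harmonic measure in this disc bounded below on $I_j$. Indeed, the Green potential of Lebesgue measure on $I'$ is bounded above on the disc and bounded below on $I_j$. The two-constants theorem gives an absolute $\nu>0$ with
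\[
\sup_{I_j}|f|\le e^{CR}\big(\sup_{I'}|f|\big)^\nu .
\]
Call $j$ \emph{small} if $\sup_{I_j}|f|\le e^{-C_1R}$. It suffices to find $C_1$ such that at most $R/2$ of the $R$ cells are small. With $C_0$ large, each other cell then supplies measure at least $1/4$.

If $k<20$, then $R=1$, and $f-\gamma_k$ is holomorphic and bounded by $C$ on $\mathbb D$. Suppose $\sup_{I_k}|f|$ could be arbitrarily small. By Montel's theorem and compactness of $\Theta$, some $\gamma_k$ would continue holomorphically from $I_k$ to the interior of $\mathbb D$. This is impossible, because $\gamma_k$ is unbounded near $k$.

Assume from now on that $k\ge20R$ and that more than $R/2$ cells are small.

\emph{Step 2: choice of an origin.} Let $j_*$ be the last minimizer over $k-R\le j\le k$ of
\[
\#\{\text{small }i\in(k-R,j]\}-(j-k+R)/4 .
\]
This sequence starts at $0$, ends above $R/4$, and has increments at most $3/4$. Hence $k-j_*>R/3$. Also, for $1\le i\le k-j_*$, more than $i/4$ of the cells $j_*+1,\dots,j_*+i$ are small.

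Let $E$ be the union of the $I_j$ over the small $j>j_*$. Translate the variable so that $\min E=0$, and keep the letters $k,l$ for the translated integers. Then $0<k<R$, $E\subset[0,R]$, $|E|\le R/2$, and
\begin{equation}\label{dense}
|E\cap[0,y]|\ge y/24\qquad(0\le y\le R).
\end{equation}
For $y\le1$ this holds because $[0,\frac12]\subset E$. For $y>1$ take $i=\min(\lfloor y\rfloor,k-j_*)\ge y/3$ above.

\emph{Step 3: a monotone holomorphic weight.} On the upper half-plane define
\[
\Psi(z)=\frac1z\exp\Big(\frac12\int_E\frac{dt}{z-t}\Big),\qquad\Phi(z)=-\int_0^z\Psi .
\]
The boundary singularities of $\Psi$, including the one at $0$, are at worst inverse square roots. So $\Phi$ is continuous up to $\R$. The boundary values of $\Psi$ are negative on $(-\infty,0)$, purely imaginary inside $E$, and positive on $(0,\infty)\setminus E$. Hence $\re\Phi$ is nonincreasing on $[0,\infty)$, and $\im\Phi$ is constant on each component of $\R\setminus E$.

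By \eqref{dense}, $|\Psi(-y)|\le y^{-1}(y/R)^{1/48}$ for $y>0$. Therefore $\Phi(-2R)\ge-49$. For $|z|\ge2R$ we have $|\Psi(z)-1/z|\le R/|z|^2$, so $\Phi(z)+\log z$ is within $R/|z|$ of its limit at infinity. Put $\mu=\re\Phi(2R)$. Since $\log(5/2)>0.9$, we obtain
\begin{equation}\label{drop}
\mu\ge-50,\qquad\re\Phi(z)\le\mu-\tfrac15\quad\text{for }|z|=5R .
\end{equation}

Let $M\ge1$. The components of $E$ have length $1/2$. So there is a smooth $\omega:\R\to[0,\pi]$, supported in $[-6R,6R]$ and with $C^2$ norm bounded by an absolute constant, such that $MR\im\Phi+\omega\in\pi\mathbb Z$ on $[-5R,5R]\setminus E$. The function $\Phi_1(z)=\pi^{-1}\int\omega(t)(t-z)^{-1}dt$ is bounded by $CR$ and has imaginary part $\omega$ on $\R$. Moreover
\[
|(\re\Phi_1)'(x)|=\frac1\pi\Big|\int_0^\infty\frac{\omega(x+t)+\omega(x-t)-2\omega(x)}{t^2}\,dt\Big|\le A_0
\]
for an absolute $A_0$. For $A\ge2B+4$ put
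\[
W(z)=\exp\big(MR\,\Phi(z)+\Phi_1(z)-(A+A_0)z\big).
\]
Then $W$ is real on $[-5R,5R]\setminus E$, and $e^{Ax}|W(x)|$ is nonincreasing on $[0,\infty)$.

\emph{Step 4: isolating one singularity.} For $0<l<5R$ let $m_l=\int_0^\infty u^{d-1}|W(l+u)|\,du$. Let $l_*$ maximize $|c_l|m_l$, and call the maximum $m_*$. Since $c_k=1$,
\begin{equation}\label{mstar}
m_*\ge m_k\ge|W(2R)| .
\end{equation}
On the upper half-disc of radius $5R$, which lies in $\mathbb D$, define
\[
F(z)=h(z)+\sum_{l>0\text{ near}}c_l(l-z)^{d-1}a_l(z),\qquad\varphi(z)=\Big(\frac{\sin\pi(z-l_*)}{\pi(z-l_*)}\Big)^2 .
\]
The boundary value of $F$ is
\[
F(x)=f_0(x)+e^{i\pi(1-d)}\sum_{0<l<x}c_l(x-l)^{d-1}a_l(x),
\]
where $f_0$ is real and equals $f$ on $E$. Integrate $FW\varphi$ around the half-disc, noting that the boundary singularities are integrable, and take imaginary parts. The term $f_0W\varphi$ is real off $E$, so
\begin{equation}\label{contour}
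\Big|\sum_{0<l<5R}c_l\int_0^\infty\sigma_l(u)u^{d-1}|W(l+u)|\,du\Big|\le\int_E|fW\varphi|\,dx+\int_{\rm arc}|FW\varphi|\,|dz| ,
\end{equation}
where
\[
\sigma_l(u)=1_{l+u<5R}\;a_l(l+u)\,\varphi(l+u)\,\im\frac{e^{i\pi(1-d)}W(l+u)}{|W(l+u)|}.
\]

The interval $[l_*,l_*+\frac14)$ lies in $[0,5R)\setminus E$, so $W$ has constant sign on it. Also $\varphi(l)=1_{l=l_*}$ and $|\varphi'(x)|\le C(1+|x-l_*|)^{-2}$. With Lemma \ref{kernel}, this gives $|\sigma_l(0)|=1_{l=l_*}\sin\pi d$ and
\[
|\sigma_l(u)-\sigma_l(0)|\le Cu(1+u)^2e^{Bu}(1+|l-l_*|)^{-2},
\]
with $C$ independent of $A$, $M$ and $C_1$.

The probability density $u^{d-1}|W(l+u)|/m_l$ is a nonincreasing multiple of the gamma density with shape $d$ and rate $A$. It is therefore stochastically smaller, and it integrates $u(1+u)^2e^{Bu}$ to at most $C/A$. So the left side of \eqref{contour} is at least $m_*(\sin\pi d-C/A)$. Fix $A$ so that this is at least $\frac12m_*\sin\pi d$.

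By \eqref{mstar}, the left side of \eqref{contour} is now at least $e^{MR\mu-CR}$. Since $\re\Phi\le0$ on $E$, the integral over $E$ is at most $e^{CR-C_1R}$. By \eqref{drop}, the integral over the arc is at most $e^{CR+MR(\mu-1/5)}$. Here $C$ depends on neither $M$ nor $C_1$. Hence
\[
1\le e^{CR}\big(e^{(50M-C_1)R}+e^{-MR/5}\big).
\]
Choosing first $M$ and then $C_1$ large makes this false for every $R\ge1$.
\end{proof}

We now realize the jumps in each cell as a Poisson number of labelled, independent, uniform points. Smoothness always refers to $(\theta,(\tau_i))$ with the cell counts fixed. Call the configuration \emph{$(k,R)$-good} at $\theta$ if, for every $c\in\mathcal C_k$, some jump $\tau_i\in S\cap(k-R,k)$ has $|f_c(\tau_i)|\ge\frac14e^{-C_0R}$.

\begin{lem}\label{solver}
There is $\rho_1$ such that, for $\rho\ge\rho_1$ and $\theta\in\Theta$,
\begin{equation}\label{good}
\PP\big(\text{not }(k,R)\text{-good}\big)\le e^{-\rho R/100}.
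\end{equation}
Moreover there are smooth functions $\zeta^{k,R},\psi^{k,R}\in[0,1]$ and $u_i^{k,R}$ of $\theta$ and the jumps in $(k-R,k)$ such that:
\begin{itemize}
\item[(a)] they and their first partial derivatives are bounded by $e^{CR}$, and $u_i^{k,R}=0$ unless $\tau_i\in S'\cap(k-R,k)$;
\item[(b)] $\zeta^{k,R}=1$ at good configurations, and $\psi^{k,R}=1$ wherever $\zeta^{k,R}>0$;
\item[(c)] $\big|\psi^{k,R}1_{l=k}-\sum_iu_i^{k,R}\gamma_l(\tau_i)\big|\le2\kappa\,\psi^{k,R}w_{lk}$ for every $l\le n$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\eta=e^{-C_0R}$. In \eqref{split}, replace $h$ by a Taylor polynomial at $k$ of degree $CR$, with error less than $\eta/4$ on $S\cap(k-R,k)$. The resulting function $\tilde f$ lies in a linear space of dimension $O(R)$ that does not depend on $c$. By Lemma \ref{remez}, one of the two sets $\{s\in S\cap(k-R,k):\pm\tilde f(s)>\eta/2\}$ has measure at least $R/16$. On it $|f_c|\ge\eta/4$.

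These sets are preimages of half-spaces, so their Vapnik--Chervonenkis dimension is at most $v=\lceil CR\rceil$. We use the $\varepsilon$-net theorem \cite{BEHW}: for such a class and $m\ge\max(v,8/\varepsilon)$ independent identically distributed points, the probability that some set of probability at least $\varepsilon$ contains no point is at most $2(2em/v)^v2^{-\varepsilon m/2}$. Take $\varepsilon=1/16$ and $m=\lceil\rho R/2\rceil$. The interval $(k-R,k)$ has fewer than $m$ jumps with probability at most $e^{-\rho R/8}$. Since $(\log2)/64>1/100$, \eqref{good} follows for large $\rho$.

At a good configuration, homogeneity gives, for all $c\in\R^n$,
\[
|c_k|\le\kappa\sum_l|c_l|w_{lk}+\frac4\eta\max_{\tau_i\in S\cap(k-R,k)}|f_c(\tau_i)| .
\]
Let $\chi$ be a smooth $1$-periodic function that equals $1$ on $S$ and is supported in the interior of $S'$. By the Hahn--Banach theorem there are numbers $u^0_i$ with
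\begin{equation}\label{HB}
\sum_i|u_i^0|\le4/\eta,\qquad\Big|1_{l=k}-\sum_iu_i^0\,(\chi\gamma_l)(\tau_i)\Big|\le\kappa w_{lk}\quad(l\le n).
\end{equation}
By \eqref{K4} there is $\delta=e^{-CR}$ such that \eqref{HB} persists, with the same $u^0$ and with $2\kappa$ in place of $\kappa$, when $\theta$ and each $\tau_i$ move by at most $5\delta$.

Fix the cell counts in $(k-R,k)$. Let $\mathcal G$ be the set of good points $(\theta,(\tau_i))$, and $\mathcal G^t$ its $t$-neighbourhood in the supremum norm. Take a finite $\delta$-net of $\mathcal G$. Assign to each point of $\mathcal G^{3\delta}$ the vector $u^0$ of the first net point within $4\delta$, and put $u^0=0$ elsewhere. With a product mollifier $\varrho$ supported in the cube of half-side $\delta$, set
\[
\zeta^{k,R}=1_{\mathcal G^\delta}*\varrho,\qquad\psi^{k,R}=1_{\mathcal G^{3\delta}}*\varrho,\qquad u_i^{k,R}=\chi(\tau_i)\,(u_i^0*\varrho).
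\]
Each first partial derivative of $\varrho$ has $L^1$ norm at most $C/\delta$, in any dimension. This gives (a). Property (b) follows from the supports, and (c) by averaging the perturbed form of \eqref{HB}.
\end{proof}

\subsection{Proof of Theorem \ref{fast}}

Since $\Theta$ is bounded, it suffices to show that $|\hat\theta_G-\theta|\le n^{-\beta}$ on the event of Lemma \ref{detect}.

Let $k$ be selected and $a=k-L_1$. Lemma \ref{past}(b) with $\ell=\ell_2$ shows that $0<\xi_{k,1}\le3x_0$. For any $p(\T)=1+p_1\T+\cdots$ of degree less than $L_1$,
\[
p(\T)X_{k+1}=\xi_{k,1}+p(\T)P_a(k+1),\qquad p(\T)X_{k+2}=\xi_{k,2}+p_1\xi_{k,1}+p(\T)P_a(k+2).
\]
Hence $|\hat\xi_{k,i}-\xi_{k,i}|\le\eta(p)$, where
\[
\eta(p)=(1+|p_1|)\max\big\{|p(\T)P_{k-L_1}(k+i)|:\ k\text{ selected},\ i=1,2\big\}.
\]
By Lemma \ref{curve}, every $\vartheta\in\Theta$ below $\theta-C\eta(p)$ satisfies all the constraints defining $\theta[p]$. Every $\vartheta$ above $\theta+C\eta(p)$ violates the constraint at the index given by Lemma \ref{detect}(b). Thus, simultaneously for all such $p$,
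\[
|\theta[p]-\theta|\le C\eta(p).
\]

For the first pass, Lemma \ref{past}(b) gives $|\tilde\theta-\theta|\le CL2^{-L/7}\le e^{-L/20}$. For the second, write
\[
(1-e^{\tilde\theta}\T)^{120}=(1-e^\theta\T)\,q(\T)+(e^\theta-e^{\tilde\theta})^{120}\,\T^{120},
\]
where $q$ has degree at most $119$ and bounded coefficients. By Lemmas \ref{filter} and \ref{past}(a), the last term contributes at most $Ce^{4J-6L}\log n\le Ce^{-2L}\log n$ to $p(\T)P_a(k+i)$.

For the first term apply Lemma \ref{filter} to
\[
Z(z)=\big[q(\T)\D^r(1-e^\theta\T)P_a\big](k+i-J+z).
\]
We have $k-J-a\ge\epsilon L/2$. So the distance from $k+i-J+\mathcal U$ to $(-\infty,a]$ tends to infinity, and Lemma \ref{past}(c) gives $|Z|\le C\log n$ on $\mathcal U$. Also $|p_1|\le e^{o(L)}$. Altogether
\[
|\hat\theta_G-\theta|\le e^{-(2-\epsilon)J+o(L)}=n^{-(2-\epsilon)(1-\epsilon)^2/\rho+o(1)}\le n^{-\beta}.\tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{regular}}

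Fix $p\in(2,1/d)$, and define $q$ and $p'$ by $1/p+2/q=1/2$ and $1/p'=1/p+1/q$. Constants $C_\rho$ may depend on $\rho$, while constants $C$ do not. Neither depends on $n$ or $\theta$. Write $\partial_i=\partial/\partial\tau_i$. Let $\nabla$ be the vector of those $\partial_i$ for which $\tau_i\in S'$, measured in the Euclidean norm.

\emph{Step 1: using the smallest good scale.} Put $\pi^{k,R}=\prod_{R'<R}(1-\psi^{k,R'})$ and
\[
u_i^k=\sum_{R\le R_k}\pi^{k,R}u_i^{k,R},\qquad\psi^k=\sum_{R\le R_k}\pi^{k,R}\psi^{k,R}=1-\prod_{R\le R_k}(1-\psi^{k,R}).
\]
Define $\mathcal E_{lk}=\psi^k1_{l=k}-\sum_iu_i^k\gamma_l(\tau_i)$. By Lemma \ref{solver}(c), $|\mathcal E_{lk}|\le2\kappa w_{lk}$. By \eqref{rows}, the Neumann series for $(I-\mathcal E)^{-1}$ converges. It is dominated entrywise by a \emph{deterministic} matrix with row sums at most $2$.

Let $T_k$ be the least $R$ for which the configuration is $(k,R)$-good, or $R_k$ if there is none. By Lemma \ref{solver}(b), the terms with $R>T_k$ vanish in a neighbourhood of the configuration. Put
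\[
\Lambda_k=e^{CT_k}\big(1+N((k-T_k,k])\big)^2 .
\]
For $C$ large, Lemma \ref{solver}(a) and \eqref{K4} give
\begin{equation}\label{local}
\sum_{\tau_i\in\text{cell }j}\big(|u_i^k|+|\nabla u_i^k|\big)\le\Lambda_ke^{-|k-j|},\qquad|\nabla\mathcal E_{lk}|\le\Lambda_kw_{lk}.
\end{equation}
By \eqref{good} and the Cauchy--Schwarz inequality,
\[
\E\Lambda_k^q\le C_\rho\sum_{R\ge1}R^{2q}e^{qCR}e^{-\rho(R-1)/200}\le C_\rho
\]
once $\rho>\max(\rho_1,200qC)$.

\emph{Step 2: imitating a change of drift.} Let $v_l=\partial_\theta X_l$, a compensated Poisson integral of $\partial_\theta g(l,\cdot)$. By \eqref{K1}, this kernel is bounded in $L^2(0,l)$ and $L^p(0,l)$, uniformly in $l$. Rosenthal's inequality gives $\|v_l\|_p\le C_\rho$. By \eqref{K4} with $R=1$, we have $|\nabla v_l|\le C\sum_jN(\text{cell }j)\,w_{lj}$. Hence $\|\nabla v_l\|_p\le C_\rho$ as well.

Set
\[
z=(I-\mathcal E)^{-1}v,\qquad V_i=\sum_kz_ku_i^k,\qquad\Xi=\prod_{k\le n}\zeta^{k,R_k}.
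\]
On $\{\Xi>0\}$ every $\psi^k$ equals $1$. So on that set
\begin{equation}\label{exact}
\sum_iV_i\,\partial_iX_l=\big((I-\mathcal E)z\big)_l=\partial_\theta X_l\qquad(l\le n).
\end{equation}

The deterministic domination and Minkowski's inequality give $\max_l\|z_l\|_p\le C_\rho$. Next,
\[
\nabla z=(I-\mathcal E)^{-1}\big(\nabla v+(\nabla\mathcal E)z\big),
\]
so \eqref{rows}, \eqref{local} and H\"older's inequality give $\max_l\|\nabla z_l\|_{p'}\le C_\rho$. A second use of \eqref{local} and H\"older's inequality yields, for every $j$,
\begin{equation}\label{V}
\Big\|\sum_{\tau_i\in\text{cell }j}|V_i|\Big\|_{p'}\le C_\rho,\qquad\Big\|\sum_{\tau_i\in\text{cell }j}|\nabla V_i|\Big\|_2\le C_\rho .
\end{equation}

\emph{Step 3: integration by parts.} Given the counts, the jumps are uniform on a product of cells, and $V_i$ vanishes when $\tau_i$ is near an end of its cell. So there are no boundary terms. Put $\dv V=\sum_i\partial_iV_i$. The identity
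\[
\partial_iV_i\,\partial_jV_j-\partial_jV_i\,\partial_iV_j=\partial_i(V_i\,\partial_jV_j)-\partial_j(V_i\,\partial_iV_j)
\]
and \eqref{V} give
\[
\E(\dv V)^2=\E\sum_{i,j}\partial_jV_i\,\partial_iV_j\le\E\sum_i|\nabla V_i|^2\le C_\rho n .
\]
The middle inequality holds because a summand vanishes unless both $\tau_i$ and $\tau_j$ lie in $S'$.

The first derivatives of $\zeta^{k,R_k}$ vanish at good configurations, where it attains its maximum. By \eqref{good} and \eqref{V}, for large $\rho$,
\[
\|\partial_\theta\Xi\|_2+\Big\|\sum_iV_i\,\partial_i\Xi\Big\|_2\le C_\rho\sum_{k\ge1}R_ke^{CR_k}e^{-\rho R_k/(100q)}\le C_\rho .
\]
Also $\PP(\Xi<1)\le\sum_ke^{-\rho R_k/100}\le e^{-\rho/200}\le1/4$ for large $\rho$. These requirements and that of Step 1 determine $\rho_0$.

Define $Q^n_\theta(A)=\E[\Xi^21_A(\mathbf X)]$. It is dominated by $P^n_\theta$ and has the required mass. For $\varphi\in C_b^1$, \eqref{K1} justifies differentiation under the expectation. Then \eqref{exact} and integration by parts give
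\[
\frac d{d\theta}\E\big[\Xi^2\varphi(\mathbf X)\big]=\E\big[\Xi\,\varphi(\mathbf X)\,\Sigma\big],\qquad
\Sigma=2\partial_\theta\Xi-2\sum_iV_i\,\partial_i\Xi-\Xi\dv V .
\]
Since $\E\Sigma^2\le C_\rho n$, the Cauchy--Schwarz inequality proves \eqref{fisher}.

Replacing $v$ by the $l$-th coordinate vector, the same integration by parts bounds $|\int\partial_{x_l}\varphi\,dQ^n_\theta|$ by a constant times $\|\varphi\|_\infty$. A finite measure with this property for every $l$ is absolutely continuous \cite[Lemma 2.1.1]{Nua}. This proves (i).

For $0\le\varphi\le1$, integrate \eqref{fisher} in $\theta$ and use $0\le\int\varphi\,d(P^n_\theta-Q^n_\theta)\le e^{-\rho/200}$. This proves (ii).

Now choose $\theta,\theta'\in\Theta$ at distance $a/\sqrt n$, with $a>0$ so small that the bound in (ii) is at most $1/2$. Under one of the two parameters, any estimator errs by at least $a/(2\sqrt n)$ with probability at least $1/4$. Hence $\mathcal R_n\ge a^2/(16n)$.

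\emph{Step 4: the moment estimator.} This step is a standard second-order computation (compare \cite{CL}) and holds for every $\rho>0$. For $u\ne v$, the integrals
\[
(uv)^d\int_0^{u\wedge v}s^{-2d}(u-s)^{d-1}(v-s)^{d-1}ds\quad\text{and}\quad\int_{-\infty}^{u\wedge v}(u-s)^{d-1}(v-s)^{d-1}ds
\]
both equal $\mathrm B(d,1-2d)|u-v|^{2d-1}$; see \cite[Section 5.1]{Nua} for the first. So $X_t$ has the covariance of $\bar X_t-e^{\theta t}\bar X_0$, where $\bar X$ is the stationary moving average with kernel $g_\infty$ and noise variance $\rho$. By \eqref{sigma},
\[
\E(X_{k+1}-X_k)^2=\sigma(\theta)^2+O(e^{\theta_+k}).
\]

For $n/2\le k<n$ let $h_k(s)=g(k+1,s)-g(k,s)$. By \eqref{K1} and Cauchy's estimate,
\[
|h_k(s)|\le C(n/s)^d(2+k-s)^{d-2}1_{s<k+1}.
\]
Split $X_{k+1}-X_k=D_k'+D_k''$ into the compensated integrals of $h_k$ over $s>n/4$ and over $s\le n/4$. Let $U_n'$ and $U_n''$ be the averages of their squares. Then $\E U_n''=O(n^{2d-3})$, and therefore $\E U_n'=\sigma(\theta)^2+O(1/n)$. With integrals over $s>n/4$,
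\[
\operatorname{Cov}(D_k'^2,D_l'^2)=2\rho^2\Big(\int h_kh_l\Big)^2+\rho\int h_k^2h_l^2\le C_\rho(1+|k-l|)^{2d-4}.
\]
So $\operatorname{Var}U_n'=O(1/n)$. Finally,
\[
|\sqrt{U_n}-\sigma(\theta)|\le\sqrt{U_n''}+\frac{|U_n'-\sigma(\theta)^2|}{\sigma(\theta)},
\]
and $\sigma'$ is bounded below on $\Theta$. Hence $\E_\theta(\hat\theta_M-\theta)^2\le C_\rho/n$, which completes (iii).\hfill$\Box$

\section{Discussion}

\begin{enumerate}
\item For fixed $H$, $\Delta$ and $\Theta$, the number $\rho_c=\inf\{\rho:\liminf_nn\mathcal R_n>0\}$ satisfies $4\le\rho_c<\infty$. We have not determined it, nor proved that the square-root rate is optimal for every $\rho>\rho_c$. The exponent $2/\rho$ in Theorem \ref{fast} is not claimed to be optimal.

\item Both theorems come from a competition between two exponentials. A hole of $L$ steps has probability $e^{-\rho L}$ and yields accuracy about $e^{-2L}$. Lemmas \ref{remez} and \ref{solver} show that, at large intensity, unfavourable configurations of every other kind also have at most exponential cost and exponentially small probability.

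\item The lower bound uses the fractional kernel, through the factor $\sin\pi d$ in Lemma \ref{remez}. Because of the memory, jumps before a hole can be moved so as to control the observations inside it. For $H=1/2$ this is impossible.

\item Theorem \ref{regular}(i) provides a likelihood, up to a small exceptional mass, with information $O(n)$. Its local asymptotic normality and the limit law of its maximizer remain open.
\end{enumerate}

\end{document}
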